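# The Optimal Restricted Isometry Bound for Heavy-Ball-Based Hard Thresholding Is $\delta_{3k}<\sqrt{2/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy-ball-based hard thresholding (HBHT) algorithm of Sun, Zhou, Zhao and Meng is known to recover $k$-sparse signals, with suitable parameters, when $\delta_{3k}<(\sqrt5-1)/2\approx0.618$. We determine exactly how far this bound can be raised with constant parameters. For every stepsize $\alpha>0$, momentum $\beta\ge0$ and $\delta>\sqrt{2/5}\approx0.632$, we construct a matrix with $\delta_{3k}\le\delta$ and a $k$-sparse signal that HBHT fails to recover from accurate measurements. Such examples exist for every $k$ with suitable initial points, and for all large $k$ with zero initial points. Conversely, for $\alpha=1+\beta=\sqrt{10}/3$, HBHT converges linearly and is stable under noise whenever $\delta_{3k}<\sqrt{2/5}$. No smaller nonnegative momentum attains this bound for all $k$ and all initial points.

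## 1 Introduction

Sparse signal recovery asks for a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries, given $y=Ax+\nu$, where $A$ is an $m\times n$ matrix with $m<n$ and $\nu$ is noise. Sun, Zhou, Zhao and Meng [1] combined iterative hard thresholding (IHT) [2] with Polyak's heavy-ball method [3]. Their algorithm, HBHT, is
$$u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1}),\qquad x^{p+1}=\mathcal H_k(u^p),\tag{1.1}$$
where $\mathcal H_k$ keeps $k$ entries of largest magnitude.

We first recall the known guarantees, stated through the restricted isometry constant (RIC) $\delta_{3k}$. For IHT, Foucart [4] obtained $\delta_{3k}<1/\sqrt3$. Zhao and Luo [5] raised this to $(\sqrt5-1)/2$, using a tight thresholding inequality that also follows from [6]. The same bound was proved for HBHT in [1]. There, the admissible pairs $(\alpha,\beta)$ shrink to the IHT pair $(1,0)$ as $\delta_{3k}$ approaches the bound. Recent guarantees for adaptive momentum [7] and scaled gradients [8] do not exceed this constant, and we know of no larger published one for (1.1). On the negative side, fixed points and worst-case instances of IHT are studied in [9, 10], and cycles of the heavy-ball method on smooth convex functions in [11, 12].

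The aim of this paper is to find the best bound on $\delta_{3k}$ that any constant pair $(\alpha,\beta)$ can achieve. The answer is $\sqrt{2/5}$.

- Above $\sqrt{2/5}$, every pair fails on some instance, even from $x^0=x^1=0$ when $k$ is large (Theorem 3.3). Small steps stop at a wrong fixed point. Larger steps keep moving among wrong supports, or are linearly unstable.
- Below $\sqrt{2/5}$, the pair $\alpha=1+\beta=\sqrt{10}/3$ always succeeds (Theorem 4.1).
- This momentum is the least one that attains the bound for all $k$ and all initial points (Proposition 3.4).

Several ideas come from earlier work. Rank-one perturbations of a multiple of the identity give extremal examples for $\ell_1$-minimization in [13, 14]. Summing quadratic inequalities along a trajectory is the method of [11]. The two-time energy in Lemma 4.2 is of the kind used for symmetric threshold networks [15]. The main new step is to let the inequalities being summed depend on how three consecutive supports overlap.

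Section 2 collects notation and basic facts. The counterexamples are given in Section 3 and the matching guarantee in Section 4. Section 5 concludes.

## 2 Preliminary and algorithm

### 2.1 Notation

Throughout, $s:=\sqrt{2/5}$ and $\|\cdot\|$ is the Euclidean norm. For an index set $W$, we write $\overline W$ for its complement, $\mathbf 1_W$ for its indicator vector, and $z_W$ for $z$ with the entries outside $W$ set to zero. The set $\mathcal L_k(z)$ consists of exactly $k$ indices of largest $|z_i|$, and $\mathcal H_k(z)=z_{\mathcal L_k(z)}$. All results hold however ties are broken.

### 2.2 Basic inequalities

**Definition 2.1** [16]. The RIC $\delta_q$ of $A$ is the least $\delta\ge0$ such that every principal submatrix of $A^TA$ of order at most $q$ has its eigenvalues in $[1-\delta,1+\delta]$.

In particular, if $|W\cup\operatorname{supp}(v)|\le3k$, then
$$\|((I-A^TA)v)_W\|\le\delta_{3k}\|v\|,\qquad\|(A^T\nu)_W\|\le\sqrt{1+\delta_{3k}}\,\|\nu\|.\tag{2.1}$$

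**Lemma 2.2.** Let $\omega\in[0,1]^n$ satisfy $\sum_i\omega_i\le3k$ and $\omega_i=1$ on $\operatorname{supp}(v)$. Then $w=(I-A^TA)v+A^T\nu$ obeys
$$\sum_i\omega_iw_i^2\le\big(\delta_{3k}\|v\|+\sqrt{1+\delta_{3k}}\,\|\nu\|\big)^2.$$

**Proof.** The sum is at most $\|w_W\|^2$, where $W$ is $\operatorname{supp}(v)$ filled up to $3k$ indices with the largest remaining entries of $w$. Apply (2.1). ∎

We often use the Cauchy–Schwarz inequality in the form
$$\sum_j\lambda_jX_j^2\ge\Big(\sum_jX_j\Big)^2\Big/\sum_j\lambda_j^{-1}\qquad(\lambda_j>0).\tag{2.2}$$

### 2.3 Algorithm

HBHT runs (1.1) for $p\ge1$ from initial points $x^0,x^1$, with fixed $\alpha>0$ and $\beta\ge0$.

**Definition 2.3.** The threshold $\delta^*(\alpha,\beta)$ is the supremum of those $\delta\ge0$ with the following property: for every $k$, every $A$ with $\delta_{3k}<\delta$, every $k$-sparse $x$ and all initial points, HBHT with $y=Ax$ converges to $x$.

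When $y=Ax$, the iteration depends on $A$ only through $M=A^TA$. To construct an example it suffices to give a positive semidefinite $M$ satisfying the eigenvalue condition of Definition 2.1 with $q=3k$. Indeed, $M\oplus(I-\mathbf 1\mathbf 1^T/n')$, with a second block of order $n'\ge3k/\delta$, satisfies the same condition and is singular. It therefore equals $A^TA$ for some $A$ with $m<n$, and the iterates remain zero on the added block.

Along an eigenvector with eigenvalue $\lambda$, the error of the unthresholded iteration follows
$$h_{p+1}(\lambda)=(1+\beta-\alpha\lambda)h_p(\lambda)-\beta h_{p-1}(\lambda),\qquad h_0=h_1=1.\tag{2.3}$$
Both characteristic roots lie in the open unit disc if and only if $\beta<1$ and $0<\alpha\lambda<2(1+\beta)$ [3]. We then call (2.3) *stable*. If it is not stable, $h_p$ does not tend to zero. Otherwise $h_p$ would be the $p$-th power of a single root inside the disc, contradicting $h_0=h_1$.

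## 3 Limits on the performance of HBHT

### 3.1 Failure above $\sqrt{2/5}$

Let $S,B$ be disjoint sets with $|S|=k$, let $1<\kappa\le1.01$, and put
$$x=\mathbf 1_S,\qquad M=(1+s)I-\frac\kappa k\,vv^T,\qquad v=v_0\mathbf 1_S-v_1\mathbf 1_B.\tag{3.1}$$
The size of $B$ and the positive numbers $v_0,v_1$ depend on the stepsize.

- If $\alpha\le\sqrt{10}/3$, take $|B|=k$ and $v_0^2=v_1^2=s$.
- If $\alpha>\sqrt{10}/3$, take $|B|=3k$, $v_0^2=(1+2s)/3$ and $v_1^2=(4s-1)/6$. Then $v_0v_1=(2+s)/6$.

In both cases $v_1\le v_0<1$ and $\kappa\|v\|^2/k<1+s$, and the $3k$ largest values $v_i^2$ add up to $2sk$. Thus $M$ is positive definite, and for every $J\ge0$,
$$\delta_{3k+3J}\le(2\kappa-1)s+3\kappa J/k.\tag{3.2}$$

The first lemma shows that two initial pushes keep the iterates away from $S$ forever, even under small perturbations.

**Lemma 3.1.** Suppose $\beta<1$ and $\alpha(1+s)<2(1+\beta)$. There are $\eta,R>0$, independent of $k$, and vectors $\bar f^p$ with $\|\bar f^p\|_\infty\le R$ and $\bar f^p=0$ for $p\ge3$, such that the following holds for the instance (3.1). If $\|f^p-\bar f^p\|_\infty\le\eta$ for all $p\ge1$, then the iteration
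$$x^{p+1}=\mathcal H_k(u^p+f^p),\qquad x^0=x^1=0,$$
satisfies $\operatorname{supp}(x^p)\subseteq B$ and $\|u^p+f^p\|_\infty\le R$ for all $p\ge1$.

**Proof.** Suppose $x^{p-1},x^p$ are supported in $B$. Put $z=k^{-1}\sum_ix_i^p$ and $d=1+\beta-\alpha(1+s)$. Then
$$u_i^p=\alpha\psi(z)\quad(i\in S),\qquad u_i^p=\alpha\varphi(z)+dx_i^p-\beta x_i^{p-1}\quad(i\in B),$$
where
$$\varphi(z)=\kappa v_1(v_0+v_1z),\qquad\psi(z)=1+s-\kappa v_0(v_0+v_1z).$$
We first find a bounded set of pairs $(x^{p-1},x^p)$ from which the iteration cannot escape under small perturbations. All smallness conditions are independent of $k$.

*Case I: $\alpha\le\sqrt{10}/3=5s/3$.* Let $\hat z=\kappa s/(1+s-\kappa s)>s$. Then
$$0<\alpha\psi(\hat z)<\alpha(1-s^2)\le s<\hat z.$$
Hence $\hat z\mathbf 1_B$ is a fixed point, with a strict gap between retained and discarded entries. While $B$ is retained, the mean and the mean-zero part of $x^p-\hat z\mathbf 1_B$ follow the recursion in (2.3), with $\lambda=1+s-\kappa s$ and $\lambda=1+s$. Both are stable. Small initial deviations and uniformly small perturbations therefore keep $\|x^p-\hat z\mathbf 1_B\|_\infty$ small, and $B$ is always retained.

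*Case II: $\alpha>5s/3$.* For $\kappa=1$ one has $\varphi(s)=\psi(s)=3/5$. For our $\kappa>1$, checking the endpoints gives
$$|\psi(z)|<\varphi(z)\qquad(s\le z\le4).$$
Since $\alpha<4/(1+s)$, the affine map $\alpha\varphi$ has slope $\rho<0.64$ and a fixed point $\hat z\in(s,3)$. At least $k$ indices of $B$ lie outside both supports, and there $u_i^p=\alpha\varphi(z)$. So no index of $S$ is retained while $z\in[s,4]$. Fix a small $\varepsilon>0$ with $\hat z-\varepsilon>s$.

Suppose $d<0$, so that $-2<d<0$. Consider pairs with disjoint supports of size $k$ whose nonzero entries are within $\varepsilon$ of $\hat z$. On the current support $u_i^p$ is near $(1+d)\hat z$, so these indices are discarded. On the previous support it is near $(1-\beta)\hat z$, so these are discarded too, unless $\beta=0$, when $u_i^p=\alpha\varphi(z)$. Every retained value is thus $\alpha\varphi(z)$ plus the perturbation, and $|\alpha\varphi(z)-\hat z|\le\rho\varepsilon$. The set of such pairs is invariant.

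Suppose $d\ge0$. Then $\alpha<2/(1+s)$, and hence $\rho<0.32$, $\hat z<1$ and $d<0.28$. Consider pairs in which each vector has $k$ nonzero entries, all in $[\hat z-\varepsilon,1.8\hat z]$. Then
$$\hat z-\rho\varepsilon\le\alpha\varphi(z)\le1.26\hat z,\qquad-0.8\hat z-\varepsilon\le u_i^p\le1.77\hat z\quad(i\in B).$$
Up to the perturbation, the retained values lie in $[\hat z-\rho\varepsilon,1.77\hat z]$. This set of pairs is invariant as well.

Finally, choose $\bar f^1,\bar f^2$ so that $u^1+\bar f^1$ and $u^2+\bar f^2$ both equal $\hat z\mathbf 1_B$ in Case I. In Case II, make them $\hat z$ times the indicators of two disjoint $k$-subsets of $B$. The $\ell_\infty$ operator norm of $M$ is bounded independently of $k$. So the $\bar f^p$ are uniformly bounded, and for small $\eta$ the preceding argument applies from $(x^2,x^3)$ on. ∎

The pushes will be supplied by a few very large entries of the signal. This requires the next lemma.

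**Lemma 3.2.** Under the assumptions of Lemma 3.1, let $\Lambda$ be the set of $\lambda\in[1/2,3/2]$ such that $h_p(\lambda)\ne1$ for all $p\ge2$. The sequences $(h_p(\lambda))_{p\ge1}$, $\lambda\in\Lambda$, span a dense subspace of the null sequences with the supremum norm.

**Proof.** Each $h_p$ is a polynomial of degree $p-1$, so $\Lambda$ is uncountable. By the Hahn–Banach theorem, it suffices to show that a summable sequence $(g_p)$ vanishes if $\sum_pg_ph_p(\lambda)=0$ on $\Lambda$. Put $F(\xi)=\sum_{p\ge1}g_p\xi^p$. If $\xi\ne0$ and $\beta/\xi$ are the characteristic roots of (2.3), then
$$(\xi-\beta/\xi)h_p=(1-\beta/\xi)\xi^p-(1-\xi)(\beta/\xi)^p.$$
Thus
$$(1-\beta/\xi)F(\xi)=(1-\xi)F(\beta/\xi)$$
at uncountably many points of the annulus $\beta<|\xi|<1$, and hence on all of it. Since $F(0)=0$, the left side is analytic for $|\xi|<1$, while the right side is analytic for $|\xi|>\beta$ and bounded at infinity. By Liouville's theorem both equal one constant. Taking $\xi=1$ on the right shows that it is zero, so $F=0$. ∎

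**Theorem 3.3.** Let $\alpha>0$, $\beta\ge0$ and $\delta>\sqrt{2/5}$.

(i) For every $k\ge1$ there are a matrix $A$ with $\delta_{3k}\le\delta$, a $k$-sparse $x$, and $k$-sparse initial points such that HBHT with $y=Ax$ does not converge to $x$.

(ii) For all $k\ge k_0(\alpha,\beta,\delta)$, such an example exists with $x^0=x^1=0$.

**Proof.** If $\beta\ge1$ or $\alpha(1+s)\ge2(1+\beta)$, take $M=(1+s)I_k$ and $x=\mathbf 1$. Starting from zero gives $x-x^p=h_p(1+s)x\not\to0$.

Otherwise, fix $\kappa$ with $(2\kappa-1)s<\delta$. Lemma 3.1 with $f^p=\bar f^p$, restarted from $(x^2,x^3)$, proves (i).

For (ii), Lemma 3.2 provides $\lambda_1,\dots,\lambda_J\in\Lambda$ and real numbers $q_{jl}$, all independent of $k$, such that
$$\Big|\sum_jq_{jl}h_p(\lambda_j)-\mathbf 1_{\{p=l\}}\Big|\le\frac{\eta}{4R}\qquad(p\ge1,\ l=1,2).$$
Let $Q$ have columns $(q_{j1}\bar f^1+q_{j2}\bar f^2)/\alpha$, and write $\mathbf h_p=(h_p(\lambda_j))_{j\le J}$. Then $\|\alpha Q\mathbf h_p-\bar f^p\|_\infty\le\eta/2$. Take sparsity level $k+J$ and
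$$\widetilde M=\begin{pmatrix}M&Q/L\\Q^T/L&\operatorname{diag}(\lambda_j)\end{pmatrix},\qquad\tilde x=\begin{pmatrix}\mathbf 1_S\\L\mathbf 1\end{pmatrix}.$$
By (3.2), for large $k$ and then large $L$, the matrix $\widetilde M$ is positive definite and $\delta_{3(k+J)}\le\delta$.

Run HBHT from zero. Suppose that so far the last $J$ indices have been retained at every step and the other entries are bounded by $R$. Stability of (2.3) shows that the last block of $\tilde x-\tilde x^p$ is $L\mathbf h_p+O(1/L)$, uniformly in $p$. The first block of $\tilde u^p$ is therefore $u^p+f^p$, with
$$f^p=\alpha Q\mathbf h_p+O(L^{-2}).$$
For large $L$, Lemma 3.1 bounds this block by $R$. The last block is $L(\mathbf 1-\mathbf h_{p+1})+O(1/L)$. Since $\inf_{p\ge2}|1-h_p(\lambda_j)|>0$, it is retained again. By induction, the first block follows the iteration of Lemma 3.1, and every iterate vanishes on $S$. ∎

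### 3.2 The amount of momentum required

**Proposition 3.4.** If $\beta\ge0$, $\delta\in(0,1)$ and $\delta>(1+\beta)(1-\delta^2)$, then $\delta^*(\alpha,\beta)\le\delta$ for every $\alpha>0$. In particular, $\delta^*(\alpha,\beta)<\sqrt{2/5}$ whenever $0\le\beta<\sqrt{10}/3-1$.

**Proof.** If $\alpha\le1+\beta$, take $k=1$, $x=(1,0)^T$ and $M=\left(\begin{smallmatrix}1&\delta\\\delta&1\end{smallmatrix}\right)$. Then $(0,\delta)^T$ is a fixed point. If $\alpha(1+\delta)\ge2(1+\beta)$, use (2.3) with $\lambda=1+\delta$.

In the remaining case, $\alpha':=2(1+\beta)-\alpha$ lies in $(\alpha\delta,1+\beta)$. Put
$$P=\alpha^2(1-\delta^2),\quad Q=\alpha'^2-\alpha^2\delta^2,\quad X=\alpha\delta/P,\quad Y=\alpha\delta/Q,\quad z=\alpha'/Q.$$
From $0<Q<\alpha'^2(1-\delta^2)$ we get $XY>1$ and $z>1$. Hence some rational $\vartheta\in(0,1)$ satisfies $1-\vartheta<X^2/2$ and $\vartheta<Y^2/2$. Take disjoint sets $D,D',B_+,B_-$ of sizes $l,l,(1-\vartheta)l,\vartheta l$. Let $k=2l$, $x=\frac12(z+\alpha/P)\mathbf 1_{D\cup D'}$, and
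$$x^0=z\mathbf 1_{D'}+\mathbf 1_{B_+}+\mathbf 1_{B_-},\qquad x^1=z\mathbf 1_D+\mathbf 1_{B_+}-\mathbf 1_{B_-}.$$
Set $e_+=\frac12(x^0+x^1)-x$, $e_-=\frac12(x^0-x^1)$ and $r_\pm=\frac\rho2(\mathbf 1_D\pm\mathbf 1_{D'})$. For $\rho=1$,
$$\|\alpha e_++r_+\|^2-\alpha^2\delta^2\|e_+\|^2=lP(1-\vartheta-X^2/2)<0,$$
$$\|\alpha'e_-+r_-\|^2-\alpha^2\delta^2\|e_-\|^2=lQ(\vartheta-Y^2/2)<0.$$
Fix $\rho\in(0,1)$ for which both left sides remain negative. The planes spanned by $e_+,r_+$ and by $e_-,r_-$ are orthogonal. Taking $M-I$ to be a scaled reflection in each gives a symmetric $M$ with $\|M-I\|\le\delta$ and
$$\alpha Me_+=-r_+,\qquad\alpha Me_-=2(1+\beta)e_-+r_-.$$
Substitution in (1.1) yields $u^1=x^0+\rho\mathbf 1_D$ and $u^2=x^1+\rho\mathbf 1_{D'}$. The iterates alternate between $x^0$ and $x^1$. ∎

## 4 Guaranteed performance and stability of HBHT

In this section $\alpha=1+\beta=\sqrt{10}/3$. Thus $\alpha^2=10/9$, $\alpha s=2/3$ and $\beta\approx0.054093$.

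**Theorem 4.1.** Suppose $\delta_{3k}\le\delta<\sqrt{2/5}$. Let $x\in\mathbb R^n$, $y=Ax+\nu$, $S=\mathcal L_k(x)$ and $\nu'=\nu+Ax_{\overline S}$. Then HBHT with $\alpha=1+\beta=\sqrt{10}/3$ and $k$-sparse initial points satisfies
$$\|x_S-x^p\|\le C_1\tau^p\big(\|x_S\|+\|x^0\|+\|x^1\|\big)+C_2\|\nu'\|,$$
where $\tau\in(0,1)$, $C_1$ and $C_2$ depend only on $\delta$.

For arbitrary initial points, the theorem applies from $x^2,x^3$ on.

One step of HBHT involves $S$ and three consecutive supports, which may contain $4k$ indices in all. We spread the available $3k$ over them with the weights of Lemma 2.2. When the supports overlap too little for this to suffice, we also apply (2.1) to the difference of two iterates.

### 4.1 An energy identity

Replace $(x,\nu)$ by $(x_S,\nu')$. For $p\ge2$, put
$$T_p=\mathcal L_k(u^{p-1}),\qquad B_p=T_p\setminus S,\qquad D_p=S\setminus T_p,\qquad t_p=\min_{i\in T_p}|x_i^p|.$$
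Let $e^p=x^p-x$, $r^p=u^{p-1}-x^p$ and $G=\alpha(I-A^TA)$. By (1.1),
$$w^p:=r^p+e^p+\beta e^{p-2}=Ge^{p-1}+\alpha A^T\nu.\tag{4.1}$$
Since $|B_p|=|D_p|$ and $|r_i^p|\le t_p$, the quantity
$$\Gamma_p:=\sum_{B_p}(x_i^p)^2-\sum_{D_p}(r_i^p)^2=\sum_{B_p}\big((x_i^p)^2-t_p^2\big)+\sum_{D_p}\big(t_p^2-(r_i^p)^2\big)$$
is a sum of nonnegative terms.

Let $E_p=\|\nu\|^2+\sum_{j=0}^2\|e^{p-j}\|^2$. We write $X_p\gtrsim X'_p$ if
$$X_p-X'_p\ge Z_p-Z_{p-1}\qquad(p\ge5)$$
for some sequence with $|Z_p|\le CE_p$, where $C$ is absolute. In the case of equality we write $X_p\simeq X'_p$. These relations allow terms to be shifted in time. Note that $\Gamma_p$, $\sum_{B_p}(x_i^p)^2$, $\sum_{D_p}(r_i^p)^2$ and $\sum_{D_p}x_i^2$ are all at most $\|e^p\|^2$.

For a fixed step $p$ and index $i$, abbreviate
$$z_j=x_i^{p-j},\quad r_j=r_i^{p-j},\quad w_j=w_i^{p-j},\quad\Delta=z_0-z_2,\quad a=sx_i.$$
Let $\chi_j=1$ if $i\in T_{p-j}$, and $\chi_j=0$ otherwise. The *pattern* of $i$ is the word $\chi_2\chi_1\chi_0$. Thus $r_j=0$ if $\chi_j=1$, and $z_j=0$ if $\chi_j=0$. We use the constants
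$$c_1=\tfrac{1-4\beta}3\approx0.26121,\qquad c_2=\tfrac23-2\beta\approx0.55848,\qquad c_3=\tfrac59-c_1\approx0.29435,$$
$$c_4=c_1-\tfrac\beta6\approx0.25219,\qquad c_5=\tfrac1{6-6\beta}\approx0.17620.$$

**Lemma 4.2.** One has $\|w^p\|^2-\frac49\|e^{p-1}\|^2\simeq\sum_i\ell_i+\frac23\Gamma_p$, where
$$\ell_i=c_1\Delta^2-c_2r_0z_2+\begin{cases}r_0^2,&i\notin S,\\ \frac53(r_0+sz_0-a)^2,&i\in S.\end{cases}$$

**Proof.** Using $w_0=r_0+\alpha e_i^p-\beta\Delta$, $r_0z_0=0$ and $c_3=\alpha(\frac13-\beta)$, we obtain
$$w_0^2+\tfrac23w_0\Delta=(r_0+\alpha e_i^p)^2+c_1\Delta^2-c_2r_0z_2+c_3\big((e_i^p)^2-(e_i^{p-2})^2\big).$$
Since $G$ is symmetric, $\sum_iw_0\Delta=H_p-H_{p-1}\simeq0$, where
$$H_p=\langle e^p,Ge^{p-1}\rangle+\alpha\langle A^T\nu,e^p+e^{p-1}\rangle.$$
Finally, $(r_0+\alpha e_i^p)^2-\frac49(e_i^p)^2$ equals $r_0^2+\frac23z_0^2$ outside $S$, and $\frac53(r_0+sz_0-a)^2-\frac23r_0^2$ on $S$. Sum over $i$. ∎

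### 4.2 Choice of the weights

Fix $p\ge4$. Let $I_{001},I_{100},I_{101}$ be the sets of indices outside $S$ with the indicated patterns, and let $S_{000}$ be the set of indices in $S$ with pattern $000$. Put
$$n_0=|T_p\cap(S\cup T_{p-1})|,\qquad n_1=|T_{p-1}\cap S|,\qquad n_2=|T_{p-2}\cap(S\cup T_{p-1})|.$$
Then
$$|I_{001}|+n_0=|I_{100}|+n_2=k':=k-|I_{101}|.\tag{4.2}$$

Let $\omega_i$ equal $1$ on $S\cup T_{p-1}\cup I_{101}$, a number $\omega_+$ on $I_{001}$, a number $\omega_-$ on $I_{100}$, and $0$ elsewhere. Lemma 2.2 applies to $v=e^{p-1}$ provided that $\omega_\pm\in[0,1]$ and
$$\omega_+|I_{001}|+\omega_-|I_{100}|\le k'+n_1.\tag{4.3}$$
If $(\omega_+,\omega_-)=(0.75,0.38)$ satisfies (4.3), we use these weights and set $\theta_p=0$. Otherwise we set $\theta_p=1$, and (4.2) gives
$$n_1+0.75n_0+0.38n_2<0.13k'.\tag{4.4}$$

Call an index *exceptional* if it is counted by $n_0$, $n_1$ or $n_2$. When $\theta_p=1$, each exceptional index receives the numbers $b_2,b_1,b_0$ in Table 1. In all other cases these numbers are zero.

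**Table 1.** Coefficients of the exceptional indices.

| Index | Pattern | Contribution to $(n_2,n_1,n_0)$ | $b_2$ | $b_1$ | $b_0$ |
|---|---|---|---|---|---|
| $i\in S$ | 100 | (1,0,0) | 0 | 0 | 1/6 |
| $i\in S$ | 010 | (0,1,0) | 0.4 | 0 | 1/3 |
| $i\in S$ | 001 | (0,0,1) | 0.4 | 0 | 0 |
| $i\in S$ | 110 | (1,1,0) | 0 | 0 | 1/3 |
| $i\in S$ | 101 | (1,0,1) | 0 | 0.59 | 0 |
| $i\in S$ | 011 | (0,1,1) | 1 | 0 | 0 |
| $i\in S$ | 111 | (1,1,1) | 0 | 0 | 0 |
| $i\notin S$ | 110 | (1,0,0) | 0 | 0.1 | 0 |
| $i\notin S$ | 011 | (0,0,1) | 0 | 0.1 | 0.1 |
| $i\notin S$ | 111 | (1,0,1) | 0 | 0.1 | 0.1 |

Suppose $\theta_p=1$, and let $\bar b_j$ be the sum of $b_j$ over all indices. The following inequalities hold row by row:
$$\tfrac32(\bar b_2+\bar b_1)+\bar b_0\le n_1+\vartheta n_0+(1-\vartheta)n_2\qquad(0.62\le\vartheta\le\tfrac56),\tag{4.5}$$
$$\bar b_1+0.077(k-|S_{000}|)\le0.592(n_1+0.75n_0+0.38n_2).\tag{4.6}$$
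By (4.2) and (4.4), the right side of (4.5) is less than $0.13|I_{001}|$ for $\vartheta=0.62$, and less than $0.13|I_{100}|$ for $\vartheta=0.75$. We may therefore choose
$$\omega_+=\frac56+\frac{\bar b_0+\frac32\bar b_1}{|I_{001}|}<1,\qquad\omega_-=\frac16+\frac{\frac32\bar b_2}{|I_{100}|}<\frac16+0.13.$$
These weights satisfy (4.3), by (4.5) with $\vartheta=5/6$. Moreover, (4.4) and (4.6) imply
$$\bar b_1<0.077|S_{000}|.\tag{4.7}$$

The weight above $(\frac56,\frac16)$ pays for the exceptional indices. To record this transfer, set $P_i=0$ if $\theta_p=0$, and otherwise
$$P_i=\begin{cases}(\omega_+-\frac56)z_0^2,&i\in I_{001},\\ \frac23(\omega_--\frac16)z_2^2,&i\in I_{100},\\ 0.231(r_0-r_1)^2,&i\in S_{000},\\ -\sum_{j=0}^2b_j(z_j+r_j)^2,&\text{all other }i.\end{cases}$$

**Lemma 4.3.** $\sum_iP_i\ge-0.1(\Gamma_p+\Gamma_{p-1})$.

**Proof.** Let $\theta_p=1$. The sets $I_{001}$ and $I_{100}$ contribute at least $(\bar b_0+\frac32\bar b_1)t_p^2+\bar b_2t_{p-2}^2$. Put $\xi=\bar b_1/|S_{000}|$. By (4.7) and (2.2), on $S_{000}$ we have
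$$0.231(r_0-r_1)^2+\tfrac32\xi t_p^2\ge3\xi(r_0-r_1)^2+\tfrac32\xi r_0^2\ge\xi r_1^2.$$
So the first three sets together contribute at least
$$\sum_{j=0}^2\bar b_jt_{p-j}^2-0.1\sum_{S_{000}}(t_{p-1}^2-r_1^2).$$
For an exceptional index in $S$, $b_j>0$ implies $z_j=0$, and $r_j^2\le t_{p-j}^2$. For one outside $S$, $b_j>0$ implies $b_j=0.1$, $j\in\{0,1\}$ and $i\in B_{p-j}$. The claim now follows from the second expression for $\Gamma_p$ and $\Gamma_{p-1}$. ∎

### 4.3 Coordinatewise estimates

For $i\in S\cup T_{p-1}\cup T_{p-2}$, let
$$U_i=\tfrac14(w_0-w_1)^2-\tfrac19(z_1-z_2)^2,$$
and let $U_i=0$ otherwise. Since $w^p-w^{p-1}=G(e^{p-1}-e^{p-2})$ and $\alpha\delta<2/3$, (2.1) gives
$$\sum_iU_i\le0.\tag{4.8}$$

If $\theta_{p+1}=1$, step $p$ passes to the next step the amount
$$K_i^p=\begin{cases}\frac\beta6\Delta^2,&i\in S\cup T_p,\\ \mu_pw_0^2,&i\in B_{p-1}\setminus T_p,\\ 0,&\text{otherwise},\end{cases}\qquad\mu_p=\begin{cases}0.5,&\theta_p=1,\\0.62,&\theta_p=0.\end{cases}$$
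For $p\ge5$, define
$$Y_i=\ell_i-(1-\omega_i)w_0^2+\theta_p(U_i+K_i^{p-1})-\theta_{p+1}K_i^p-P_i.$$
By (2.1) and (4.1), $\sum_iK_i^p\le CE_p$. Lemma 4.2 therefore gives
$$\sum_i\omega_i(w_i^p)^2+\theta_p\sum_iU_i-\tfrac49\|e^{p-1}\|^2\simeq\sum_iY_i+\sum_iP_i+\tfrac23\Gamma_p.\tag{4.9}$$

For $i\in S\cup T_{p-1}$, put $X=r_0-r_1+\Delta$ and $d=z_1-z_2$. Then $w_0-w_1=X-\alpha d+\beta(z_1-z_3)$. Two applications of (2.2) yield
$$U_i+K_i^{p-1}\ge\frac{(X-\alpha d)^2}{4+6\beta}-\frac{d^2}9\ge-c_5X^2.\tag{4.10}$$

We first treat the indices outside $S$. Let $g_0=c_4-\frac16\approx0.08553$ and
$$g_1^p=\begin{cases}\frac\alpha6-\frac19,&\theta_{p+1}=1,\\0.097,&\theta_{p+1}=0,\end{cases}\qquad g_2^p=\begin{cases}c_3-\frac49,&\theta_{p-1}=1,\\-0.139,&\theta_{p-1}=0.\end{cases}$$
In all cases $g_0,g_1^p<0.1$ and $g_2^p<-1/9$.

**Lemma 4.4.** For $i\notin S$, one has $Y_i\ge\theta_p(g_0z_0^2+g_1^pz_1^2+g_2^pz_2^2)$.

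**Proof.** If $\chi_0=1$, then $\ell_i=c_1\Delta^2$. If $\chi_0=0$, then $\ell_i=w_0^2-\frac23w_0z_2+c_3z_2^2$. Pattern 000 gives $Y_i=0$, so consider the other patterns.

Let $\theta_p=0$. If $\chi_0=1$, then $Y_i\ge(c_4-\frac14)\Delta^2\ge0$, because $w_0=\Delta$ on $I_{001}$. If $\chi_0=0$, then
$$Y_i\ge0.38w_0^2-\tfrac23w_0z_2+c_3z_2^2\ge0,$$
because $0.38c_3>1/9$.

Now let $\theta_p=1$.

*Pattern 001.* Here $Y_i\ge(c_4-\frac16)z_0^2$.

*Pattern 010.* Here $X=w_0$ and $d=z_1$, so (4.10) gives
$$Y_i\ge(1-\tfrac12\theta_{p+1})w_0^2+\frac{(w_0-\alpha z_1)^2}{4+6\beta}-\frac{z_1^2}9.$$
By (2.2), this is at least $(\frac{\alpha^2}{6+6\beta}-\frac19)z_1^2$ if $\theta_{p+1}=1$, and at least $(\frac{\alpha^2}{5+6\beta}-\frac19)z_1^2$ otherwise. Both are at least $g_1^pz_1^2$.

*Pattern 100.* Put $\omega'=\omega_--\frac16\in[0,0.13]$ and $q=\frac16+(4+1/\mu_{p-1})^{-1}$. Thus $q=1/3$ if $\theta_{p-1}=1$, and $q=10/29$ otherwise. Minimizing over $w_1$ and then $w_0$ gives
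$$Y_i\ge\Big(c_3-\frac19-\frac1{9(q+\omega')}-\frac23\omega'\Big)z_2^2\ge\Big(c_3-\frac19-\frac1{9q}\Big)z_2^2\ge g_2^pz_2^2,$$
where we used $9q(q+\omega')\le3/2$.

*Pattern 101.* Minimizing over $w_1$, and using $\alpha z_0=w_0+\beta\Delta$ in (2.2), gives
$$Y_i\ge c_4\Delta^2+\tfrac16w_0^2-\tfrac19z_2^2\ge0.18z_0^2-\tfrac19z_2^2.$$

*Patterns 011 and 111.* Here $X=\Delta$, so $Y_i\ge(c_4-c_5)\Delta^2+0.1z_1^2+0.1z_0^2$.

*Pattern 110.* Here $X=w_0-\alpha z_2$, so
$$Y_i-0.1z_1^2\ge\tfrac12w_0^2-\tfrac23w_0z_2+c_3z_2^2-c_5X^2\ge0.32w_0^2-0.3|w_0z_2|+0.098z_2^2\ge0.\quad∎$$

Define $\gamma_p=\theta_pg_0+\theta_{p+1}g_1^{p+1}+\theta_{p+2}g_2^{p+2}$. Shifting the terms of Lemma 4.4 to a common time gives
$$\sum_{i\notin S}Y_i\gtrsim\gamma_p\sum_{B_p}(x_i^p)^2=\gamma_p\Gamma_p+\gamma_p\sum_{i\in S}(r_i^p)^2.\tag{4.11}$$

Let $\Phi(\gamma)=\gamma/(1+\frac35\gamma)$, so that $\Phi(\gamma)a^2$ is the minimum over $r$ of $\frac53(r-a)^2+\gamma r^2$. Let $J_p$ equal $0$, $0.152$, $0.243$ or $0.08$ according as $\theta_p\theta_{p+1}$ is the word $00$, $01$, $11$ or $10$. The identity $g_0+(\frac\alpha6-\frac19)+(c_3-\frac49)=0$ gives Table 2.

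**Table 2.** Values of $\gamma_p$.

| $\theta_p\theta_{p+1}\theta_{p+2}$ | $\gamma_p$ | Lower bound for $\Phi(\gamma_p)$ | $J_p-J_{p+1}$ |
|---|---|---|---|
| 000, 111 | $0$ | $0$ | $0$ |
| 001 | $-0.139$ | $-0.1517$ | $-0.152$ |
| 011 | $-g_0$ | $-0.0902$ | $-0.091$ |
| 110 | $g_0+0.097$ | $0.164$ | $0.163$ |
| 100 | $g_0$ | $0.081$ | $0.08$ |
| 010 | $0.097$ | $0.091$ | $0.072$ |
| 101 | $g_0-0.139$ | $-0.056$ | $-0.072$ |

Hence
$$\Phi(\gamma_p)\ge J_p-J_{p+1},\qquad0\le J_p-0.152\,\theta_{p+1}\le0.091\,\theta_p.\tag{4.12}$$

For $i\in S$, let $b_2^+$ be the number $b_2$ that $i$ receives at step $p+2$. It vanishes if $\chi_0=1$.

**Lemma 4.5.** For $i\in S$, the quantity $\widehat Y_i=Y_i-b_2r_2^2+(b_2^++\gamma_p)r_0^2$ satisfies
$$\widehat Y_i\ge a^2\Big\{(1-\chi_0)\Phi(\gamma_p)+0.45(b_2^+-b_2+\chi_0-\chi_2)+\theta_p\big[0.152(\chi_1-\chi_2)+0.091\chi_0(1-\chi_1)\big]\Big\}.$$

**Proof.** *Case I: $\chi_0=1$.* Here $\ell_i-\theta_{p+1}K_i^p\ge c_4\Delta^2+\frac23(z_0-x_i)^2\ge0$. If $\chi_2=0$, then $\Delta=z_0$, and (2.2) bounds this below by
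$$\frac{x_i^2}{1/c_4+3/2}\ge0.45a^2.$$
This settles $\theta_p=0$. For $\theta_p=1$ there are four patterns.

- *001.* Since $U_i\ge0$, we have $\widehat Y_i\ge0.45a^2$, and $0.361a^2$ is required.
- *011.* By (4.10) and (2.2), $\widehat Y_i\ge(c_4-c_5)z_0^2+\frac23(z_0-x_i)^2\ge0.17a^2$, and $0.152a^2$ is required.
- *111.* We have $\widehat Y_i\ge(c_4-c_5)\Delta^2\ge0$, as required.
- *101.* We have $\widehat Y_i\ge c_4\Delta^2+0.59r_1^2-c_5(\Delta-r_1)^2\ge0$, because $1/c_4+1/0.59<5.67<1/c_5$. The required bound is nonpositive.

*Case II: $\chi_0=0$.* Here $\ell_i=c_1z_2^2-c_2r_0z_2+\frac53(r_0-a)^2$. For $\gamma\in[-0.139,0.35]$, $\lambda=\frac53+\gamma$ and any real $z$, minimization over $r_0$ gives
$$\tfrac53(r_0-a)^2+(\gamma+b_2^+)r_0^2-c_2r_0z\ge\big(\Phi(\gamma)+0.45b_2^+\big)a^2-\frac{5c_2}{3\lambda}|az|-\frac{c_2^2}{4\lambda}z^2.\tag{4.13}$$
Here we used $0\le b_2^+\le1$ and
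$$\Phi(\gamma+b_2^+)-\Phi(\gamma)=\frac{25b_2^+}{9\lambda(\lambda+b_2^+)}\ge0.45b_2^+.$$
Write $V=\widehat Y_i-(\Phi(\gamma_p)+0.45b_2^+)a^2$.

If $\chi_2=0$, it suffices to show $V\ge0$. Apply (4.13) with $\gamma=\gamma_p$ and $z=0$. The additional terms present when $\theta_p=1$ are nonnegative by (4.10): for pattern 000 because $1/(4+6\beta)>0.231$, and for pattern 010 because $1/3>c_5$.

If $\chi_2=1$ and $\theta_p=0$, we need $V+0.45a^2\ge0$. Apply (4.13) with $\gamma=\gamma_p$ and $z=z_2$. When $\theta_{p+1}=0$, we have $\gamma_p\ge-0.139$, and
$$V+0.45a^2\ge0.21z_2^2-0.61|az_2|+0.45a^2\ge0.$$
When $\theta_{p+1}=1$, the coefficient $c_1$ drops to $c_4$, but $\gamma_p\ge-g_0$. Then
$$V+0.45a^2\ge0.2z_2^2-0.59|az_2|+0.45a^2\ge0.$$

If $\theta_p=1$ and the pattern is 110, (4.10) and (4.13) with $z=0$ give
$$V\ge c_4z_2^2-c_2r_0z_2-c_5(r_0-z_2)^2+\tfrac13r_0^2\ge0.075z_2^2-0.207|r_0z_2|+0.157r_0^2\ge0,$$
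which is more than required.

If $\theta_p=1$ and the pattern is 100, we need $V+0.602a^2\ge0$. Here $U_i\ge-z_2^2/9$ and $g_0-0.139\le\gamma_p\le g_0+0.097$. Apply (4.13) with $\gamma=\gamma_p+\frac16$ and $z=z_2$. Since $\lambda>1.779$ and $\Phi(\gamma_p+\frac16)-\Phi(\gamma_p)>0.124$,
$$V+0.602a^2\ge0.097z_2^2-0.524|az_2|+0.726a^2\ge0.\quad∎$$

### 4.4 Proof of Theorem 4.1

Sum Lemma 4.5 over $S$. The sums of $b_2^+r_0^2-b_2r_2^2$ and of $a^2(b_2^+-b_2+\chi_0-\chi_2)$ are $\simeq0$. Shifting time once more,
$$\sum_Sa^2(1-\chi_0)(J_p-J_{p+1})\simeq\sum_Sa^2J_p(\chi_1-\chi_0),$$
$$\sum_Sa^2\theta_p(\chi_1-\chi_2)\simeq\sum_Sa^2\theta_{p+1}(\chi_0-\chi_1).$$
By (4.12), it follows that
$$\sum_S(Y_i+\gamma_pr_0^2)\gtrsim\sum_Sa^2\big[(J_p-0.152\theta_{p+1})(\chi_1-\chi_0)+0.091\theta_p\chi_0(1-\chi_1)\big]\ge0.$$
Combining this with (4.8), (4.9), (4.11) and Lemma 4.3, we obtain
$$\sum_i\omega_i(w_i^p)^2-\tfrac49\|e^{p-1}\|^2\gtrsim(\tfrac23-0.2+\gamma_p)\Gamma_p\ge0.$$
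On the other hand, Lemma 2.2 bounds the weighted sum by $(\alpha\delta\|e^{p-1}\|+2\|\nu\|)^2$, and $\alpha\delta<2/3$. Hence
$$\|e^{p-1}\|^2\le Z_{p-1}-Z_p+C\|\nu\|^2\quad(p\ge5),\qquad|Z_p|\le CE_p,\tag{4.14}$$
where from now on $C$ denotes constants depending only on $\delta$.

The sequence $Z_p$ need not be nonnegative, so we also need the iterates to be bounded. Since $e^p=(w^p-\beta e^{p-2})_{T_p}-x_{D_p}$, (2.1) gives
$$\|e^p\|\le\tfrac23\|e^{p-1}\|+\beta\|e^{p-2}\|+\|x\|+2\|\nu\|\qquad(p\ge2).\tag{4.15}$$
As $\frac23+\beta<1$, the errors are bounded.

Fix $q\ge5$ and $\rho\in[\frac12,1)$. Put $\rho_p=\rho^{|p-q|}$ and $\Theta=\sum_{p\ge5}\rho_p\|e^{p-1}\|^2<\infty$. Multiply (4.14) by $\rho_p$ and sum by parts. Since $|\rho_{p+1}-\rho_p|\le2(1-\rho)\rho_p$, we get
$$\Theta\le C\rho^qE_4+C(1-\rho)\Theta+\frac{C}{1-\rho}\|\nu\|^2.$$
Choose $\rho$ with $C(1-\rho)\le1/2$. Then
$$\|e^{q-1}\|^2\le\Theta\le C\rho^qE_4+C\|\nu\|^2.$$
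Inequality (4.15) bounds $E_4$ and the first few errors in terms of $\|x\|$, $\|x^0\|$, $\|x^1\|$ and $\|\nu\|$. The theorem follows with $\tau=\sqrt\rho$. ∎

Theorems 3.3 and 4.1 and Proposition 3.4 together give the following.

**Corollary 4.6.** One has
$$\max_{\alpha>0,\ \beta\ge0}\delta^*(\alpha,\beta)=\sqrt{2/5}.$$
The least momentum for which the maximum is attained is $\beta=\sqrt{10}/3-1$.

## 5 Conclusions

The bound $\delta_{3k}<(\sqrt5-1)/2$ for HBHT can be raised to $\delta_{3k}<\sqrt{2/5}$, and no constant parameters raise it further. At the optimal stepsize $\sqrt{10}/3$, a wrong fixed point and an orbit that keeps moving among wrong supports appear at the same value of the RIC. The momentum $\sqrt{10}/3-1$ is just enough to exclude the two-cycles of Proposition 3.4 below that value. The rate $\tau$ in Theorem 4.1 has not been optimized. The results do not cover parameters that vary with the iteration, bounds in terms of $\delta_{2k}$, or the pursuit variant HBHTP of [1].
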